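# A Short Convergence Proof for Densest Subgraph Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit iterative algorithms for the densest subgraph problem (DSG) and its local decomposition version (DSG-LD). For a graph with $m$ edges and maximum degree $\Delta$, Harb, Quanrud and Chekuri [1] proved that FISTA finds the vector of local densities to Euclidean error $\epsilon$ in $O(\sqrt{m\Delta}/\epsilon)$ iterations of $O(m)$ time each. Their proof uses theorems of Fujishige, of Rado, and of Beck and Teboulle.

In this paper we prove their theorem from first principles in about a page. One iteration is analyzed by computing one inner product. The same computation shows that the bound does not require momentum: an iteration with constant coefficients attains it, because its distance from an ideal run never increases. Both proofs apply to hypergraphs, with an iteration count independent of the rank.

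## 1. Introduction

Given an undirected graph $G=(V,E)$, the densest subgraph problem asks for a nonempty $S\subseteq V$ with the largest ratio $|E(S)|/|S|$, where $E(S)$ consists of the edges inside $S$. It can be solved exactly by network flow [2, 3] or linear programming [4]. Large inputs have motivated iterative methods such as GREEDY++ of Boob *et al.* [5], whose convergence was established in [6, 7]. More recently, Nguyen and Ene [8] gave a linearly convergent randomized method, and Grigorescu and Taziki [9] gave a linear-time approximation scheme.

**Dense subgraph decomposition.** Repeatedly extracting a densest set assigns a density $\lambda_u$ to every vertex $u$. This structure goes back to Fujishige [10] and, for graphs, to Tatti and Gionis [11]. Danisch, Chan and Sozio [12] characterized the densities by a quadratic program and solved it with the Frank-Wolfe method. Harb *et al.* instead used FISTA [13], a projected form of Nesterov's accelerated method [14]. Their main theorem [1, Theorem 5.5] states that $O(\sqrt{m\Delta}/\epsilon)$ iterations bring the vertex loads within Euclidean distance $\epsilon$ of $(\lambda_u)_{u\in V}$. Our aim is an elementary and complete proof of it.

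*Notation:* We write $m=|E|\ge1$ and let $\Delta$ be the maximum degree. Isolated vertices have load and density zero, so we discard them. The set $ord(E)$ contains the two ordered pairs $uv$ and $vu$ for each edge $\{u,v\}$. For $b\in\mathbb R^V$ we put $b(S)=\sum_{u\in S}b_u$. All norms are Euclidean.

## 2. Technical Contributions

**A direct proof for FISTA:** Theorem 5.2 is the main theorem of [1], for the same algorithm and learning rate, and for any feasible starting point. The only fact from optimization that we use is the obtuse-angle property of a nearest point. The proof needs no polymatroids, no transportation theorem, no descent lemma and no cited convergence result.

**The same bound without momentum:** Theorem 5.3 obtains $O(\sqrt{m\Delta}/\epsilon)$ iterations of $O(m)$ time by letting the vertices accumulate their loads. This gives a still shorter proof of the algorithmic guarantee, in which the recursion behind acceleration disappears.

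**Hypergraphs:** The same proofs give $O(\sqrt{m\Delta}/\epsilon)$ iterations for hypergraphs. The bound in [1, Theorem 6.4] is $O(\sqrt{r\Delta N}/\epsilon)$, where $r$ is the rank and $N=\sum_e|e|$.

Section 5.2 compares the argument with earlier ones and credits the ideas it borrows. Complete proofs are in the appendix.

## 3. Densest Subgraph Decomposition

Start with $U_0=\emptyset$. While $U_{i-1}\ne V$, let $\lambda_i$ be the maximum of

$$\frac{|E(U_{i-1}\cup S)|-|E(U_{i-1})|}{|S|}\qquad\text{over }\ \emptyset\ne S\subseteq V\setminus U_{i-1}.$$

Let $S_i$ be an inclusion-wise maximal set attaining it, and put $U_i=U_{i-1}\cup S_i$. The sets $S_i$ form the *dense decomposition*, and $\lambda_u=\lambda_i$ for $u\in S_i$. We assume nothing beyond this definition. The proof of Theorem 4.1 also shows that the $S_i$ are unique and that the $\lambda_i$ strictly decrease.

## 4. QP for DSG and Decomposition

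A *fractional orientation* divides each edge between its endpoints, with $x_{uv}$ the share of $u$. The *load* of a vertex is the sum of its shares. Thus the polytope of orientations and the linear load map are

$$P=\{x\in\mathbb R_{\ge0}^{ord(E)}: x_{uv}+x_{vu}=1\text{ for all }\{u,v\}\in E\},\qquad (Ax)_u=\sum_{v:\,uv\in ord(E)}x_{uv}.$$

The quadratic program is

$$\min\ \|Ax\|^2\quad\text{subject to}\quad x\in P.\tag{4.1}$$

Fix a minimizer $x^*$, which exists by compactness, and let $b^*=Ax^*$.

If $x$ is the point of a convex set $C$ nearest to $q$, then

$$\langle x-q,\ x-p\rangle\le0\qquad\text{for all }p\in C,\tag{4.2}$$

since otherwise a small move from $x$ towards $p$ would get closer to $q$. The vector $b^*$ is the point of $A(P)$ nearest to the origin, so

$$\langle b^*,\ Ax-b^*\rangle\ge0\qquad\text{for all }x\in P.\tag{4.3}$$

This gives the following known characterization [10, 12], which we prove in Appendix A.1.

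**Theorem 4.1.** *For every vertex $u$, we have $b^*_u=\lambda_u$.*

## 5. Solving the Quadratic Program using projections

Let $\Pi(q)$ be the point of $P$ nearest to $q$. It can be found separately for each edge, by minimizing the parabola $(s-q_{uv})^2+(1-s-q_{vu})^2$ over $s\in[0,1]$. Hence $\Pi(q)_{uv}$ is $(1+q_{uv}-q_{vu})/2$, clipped to $[0,1]$.

For $y\in\mathbb R^{ord(E)}$ and a vector of *background loads* $w\in\mathbb R^V$, define

$$\operatorname{step}(y,w)=\Pi\Big(y-\tfrac1\Delta A^\top(w+Ay)\Big).$$

Since $(A^\top b)_{uv}=b_u$, a step takes $O(m)$ time. The gradient of $\|Ay\|^2$ is $2A^\top Ay$, so $\operatorname{step}(y,0)$ is the projected gradient step of [1], with its learning rate $1/(2\Delta)$.

**Algorithm 1** FISTA as in [1] (left) and projection with accumulated loads (right)

| | FISTA | Accumulated loads |
|---|---|---|
| Start | any $x^{(0)}\in P$, and $y^{(0)}=x^{(0)}$ | any $x^{(0)}\in P$, and $w^{(0)}=0$ |
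| For $t\ge1$ | $x^{(t)}=\operatorname{step}(y^{(t-1)},0)$ | $x^{(t)}=\operatorname{step}(x^{(t-1)},w^{(t-1)})$ |
| | $y^{(t)}=x^{(t)}+\frac{t-1}{t+2}(x^{(t)}-x^{(t-1)})$ | $w^{(t)}=w^{(t-1)}+Ax^{(t)}$ |

Cauchy-Schwarz at each vertex gives $\|Az\|^2\le\Delta\|z\|^2$ for all $z$. So $\Delta I-A^\top A$ is positive semidefinite, and there is a matrix $B$ with

$$A^\top A+B^\top B=\Delta I.\tag{5.1}$$

This matrix appears only in the analysis. Each edge contributes at most $2$ to the squared distance between two orientations, so

$$\|B(x^{(0)}-x^*)\|^2\le\Delta\|x^{(0)}-x^*\|^2\le2m\Delta.\tag{5.2}$$

We need one lemma, which compares a step with an arbitrary orientation $p$. It and the two theorems below are proved in Appendix A.2.

**Lemma 5.1.** *If $x=\operatorname{step}(y,w)$, then every $p\in P$ satisfies*

$$\|w+Ax\|^2+\|B(x-p)\|^2\ \le\ \|w+Ap\|^2+\|B(y-p)\|^2.$$

Taking $p$ on the segment from the previous iterate to $x^*$ gives the main theorem.

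**Theorem 5.2.** *For every $t\ge1$, the load vector $b^{(t)}=Ax^{(t)}$ of FISTA satisfies*

$$\|b^{(t)}-b^*\|^2\ \le\ \|b^{(t)}\|^2-\|b^*\|^2\ \le\ \frac{8m\Delta}{(t+1)^2}.$$

*Thus after $t\ge\sqrt{8m\Delta}/\epsilon$ iterations, each taking $O(m)$ time, we have $\|b^{(t)}-b^*\|\le\epsilon$. In particular $|b^{(t)}_u-\lambda_u|\le\epsilon$ for every vertex $u$.*

### 5.1. Dropping the momentum

An ideal run that uses $x^*$ in every round accumulates the load $tb^*$ after $t$ rounds. Lemma 5.1 with the fixed choice $p=x^*$ shows that the second algorithm stays within a bounded distance of this run forever. Dividing by $t$ gives the rate.

**Theorem 5.3.** *For every $t\ge1$, the algorithm with accumulated loads satisfies*

$$\big\|w^{(t)}/t-b^*\big\|\le\frac{\sqrt{2m\Delta}}{t}.$$

The vector $w^{(t)}/t$ is the load of the orientation $(x^{(1)}+\dots+x^{(t)})/t$. Either algorithm therefore supplies the input required by the fractional peeling procedure of [1].

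### 5.2. This proof vs earlier proofs

**Identifying the optimum.** The proof in [1] establishes Fujishige's theorem for the base contrapolymatroid and transfers it to orientations by Rado's theorem. A separate induction over the levels then converts objective error into load error. We get both the identification and the conversion from (4.3). The level-set argument in Appendix A.1 is essentially that of Danisch *et al.* [12]; see also [15].

**One iteration.** The shortest earlier route we know combines [12] with the textbook analysis of FISTA [13, 16]. That analysis derives the descent lemma from a Lipschitz bound, adds the tangent inequality for convex functions and the optimality condition of the projection, and completes a square. Lemma 5.1 replaces this chain. It keeps the bound on $\|A\|$, and observes that (4.2) already says that one vector is no longer than another. The matrix $\Delta I-A^\top A$ comes from the surrogate functionals of Daubechies, Defrise and De Mol [17], and a completion like (5.1) is used in [18].

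**Many iterations.** For FISTA we use the classical comparison point and recursion [13, 14, 16], with distances measured through $B$, and we claim no novelty for that step. Theorem 5.3 avoids it, and needs no rate for the objective value.

The second algorithm is an instance of the Chambolle-Pock method [19], in the primal form given by Malitsky [20]. His convergence theorem would here require an orientation with $Ax=0$, which does not exist. Iterations that drift in this way were studied by Pazy [21]. Applegate *et al.* [22] bound the drift by comparison with an orbit moving along a line, and Theorem 5.3 uses their idea. We are not aware of an earlier application of it to dense decompositions.

**Conclusion.** The main theorem of [1] follows from two uses of the obtuse-angle property, one at the optimum and one at each projection. Its rate can also be reached by averaging, without momentum. We have not compared the two algorithms experimentally.

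# Appendix

### A.1. Proof for Section 4

*Proof of* Theorem 4.1: By (4.3), $x^*$ minimizes the linear function $\langle b^*,Ax\rangle=\sum_{uv\in ord(E)}b^*_ux_{uv}$ over $P$. Hence $x^*$ gives each edge only to those of its endpoints where $b^*$ is smallest.

Let $\beta_1>\dots>\beta_k$ be the distinct entries of $b^*$. Put $W_0=\emptyset$ and $W_i=\{u:b^*_u\ge\beta_i\}$. Every set $W$ receives all of each edge inside it, so $|E(W)|\le b^*(W)$. Equality holds for each $W_i$, because an edge not inside $W_i$ gives it nothing. Therefore every nonempty $S\subseteq V\setminus W_{i-1}$ satisfies

$$|E(W_{i-1}\cup S)|-|E(W_{i-1})|\ \le\ b^*(S)\ \le\ \beta_i|S|.$$

Both inequalities are tight for $S=W_i\setminus W_{i-1}$, and the second is tight only for subsets of this set. By induction on $i$, we get $U_i=W_i$ and $\lambda_i=\beta_i$. ■

### A.2. Proofs for Section 5

*Proof of* Lemma 5.1: Let $q=y-\frac1\Delta A^\top(w+Ay)$, so that $x=\Pi(q)$. By (5.1),

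$$\Delta(x-q)=A^\top(w+Ax)+B^\top B(x-y).$$

The two sides of the lemma are the squared lengths of

$$a=\big(w+Ax,\ B(x-p)\big)\qquad\text{and}\qquad c=\big(w+Ap,\ B(y-p)\big).$$

By (4.2),

$$\langle a,a-c\rangle=\langle w+Ax,\,A(x-p)\rangle+\langle B(x-p),\,B(x-y)\rangle=\Delta\langle x-q,\,x-p\rangle\le0.$$

So $\|a\|^2\le\langle a,c\rangle\le\|a\|\|c\|$, which gives $\|a\|\le\|c\|$. ■

*Proof of* Theorem 5.2: Let $F(x)=\|Ax\|^2-\|b^*\|^2$. This function is convex and $F(x^*)=0$. For $x\in P$, (4.3) gives

$$F(x)=\|Ax-b^*\|^2+2\langle b^*,Ax-b^*\rangle\ge\|Ax-b^*\|^2,$$

which is the first inequality. For $t\ge1$ put

$$p^{(t)}=\frac{(t-1)x^{(t-1)}+2x^*}{t+1}\in P,\qquad \Phi_t=F(x^{(t)})+\|B(x^{(t)}-p^{(t)})\|^2.$$

The definition of $y^{(t)}$ gives

$$(t+2)(y^{(t)}-p^{(t+1)})=(t+1)x^{(t)}-(t-1)x^{(t-1)}-2x^*=(t+1)(x^{(t)}-p^{(t)}).$$

Convexity and $F(x^{(t)})\ge0$ give

$$F(p^{(t+1)})\le\frac{t}{t+2}F(x^{(t)})\le\Big(\frac{t+1}{t+2}\Big)^2F(x^{(t)}).$$

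By Lemma 5.1 with $w=0$, followed by the last two displays,

$$\Phi_{t+1}\le F(p^{(t+1)})+\|B(y^{(t)}-p^{(t+1)})\|^2\le\Big(\frac{t+1}{t+2}\Big)^2\Phi_t.$$

Since $p^{(1)}=x^*$ and $y^{(0)}=x^{(0)}$, Lemma 5.1 and (5.2) also give $\Phi_1\le2m\Delta$. Hence

$$F(x^{(t)})\le\Phi_t\le\frac{4\Phi_1}{(t+1)^2}\le\frac{8m\Delta}{(t+1)^2}.$$

The statement about $\lambda_u$ follows from Theorem 4.1. ■

The pseudocode in [1] also records the loads of the extrapolated points $y^{(t)}$. By the triangle inequality, these satisfy $\|Ay^{(t)}-b^*\|\le3\sqrt{8m\Delta}/t$ for $t\ge1$.

*Proof of* Theorem 5.3: Lemma 5.1 with $y=x^{(t-1)}$, $w=w^{(t-1)}$ and $p=x^*$ reads

$$\|w^{(t)}\|^2+\|B(x^{(t)}-x^*)\|^2\le\|w^{(t-1)}+b^*\|^2+\|B(x^{(t-1)}-x^*)\|^2.$$

By (4.3), $\langle b^*,w^{(t)}\rangle\ge\langle b^*,w^{(t-1)}+b^*\rangle$. Expanding the squares shows that the inequality therefore remains true when $tb^*$ is subtracted from both $w^{(t)}$ and $w^{(t-1)}+b^*$. This says that

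$$\|w^{(t)}-tb^*\|^2+\|B(x^{(t)}-x^*)\|^2$$

is nonincreasing in $t$. At $t=0$ it is at most $2m\Delta$ by (5.2). So $\|w^{(t)}-tb^*\|\le\sqrt{2m\Delta}$, and we divide by $t$. ■

### A.3. Hypergraphs

Consider a hypergraph with $m$ hyperedges, maximum degree $\Delta$, rank $r\ge2$ and size $N=\sum_e|e|$. An orientation divides one unit among the vertices of each hyperedge, so $P$ is a product of $m$ probability simplices. The map $A$ again sums the shares at each vertex.

Each variable belongs to one vertex, and each vertex has at most $\Delta$ variables, so (5.1) holds. A probability simplex has squared diameter at most $2$, so (5.2) holds. The proofs in A.1 and A.2 never use the size of an edge. Hence Theorem 4.1 and the error bounds of Theorems 5.2 and 5.3 hold with the same constants.

Euclidean projection onto the probability simplex in $\mathbb R^d$ takes $O(d\log d)$ time [23]. An $\epsilon$-approximate load vector is therefore found in $O(\sqrt{m\Delta}/\epsilon)$ iterations of $O(N\log r)$ time each.
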